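# A Short Convergence Proof for Distributed Feedback-Based Saddle Flows

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper gives a short proof of the convergence theorem of Chang, Colombino, Cortés, and Dall'Anese for a distributed saddle flow driven by output measurements. The hypotheses are theirs: continuously differentiable and strongly convex costs, compact convex input sets, the Slater condition, and a Linear Matrix Inequality on the communication graphs. We show that every Carathéodory solution defined for all positive times converges to a single primal-dual optimizer. The number of sensors is arbitrary, and the optimal multipliers need not be unique. The proof uses neither an invariance principle nor Danskin's theorem. It rests on two differential inequalities and on the fact that a function bounded below cannot decrease forever at a fixed rate.**

Index Terms—**Distributed control, Optimization, Saddle-flow dynamics**

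## I. Introduction and Problem Formulation

This paper revisits the convergence analysis of the feedback-based algorithm introduced in [1]. The setting is a network with the static input-output map

$$y=Ax+w, \tag{1}$$

where $x\in\mathbb R^N$ stacks the inputs $x_i\in\mathbb R^{N_i}$ of $n$ actuators, $y\in\mathbb R^m$ stacks the readings $y^{(k)}$ of $m$ sensors, and $w$ is an unknown constant. The actuators are to solve

$$\min_{x\in\mathcal X}\ f(x):=\sum_{i=1}^n f_i(x_i),\qquad \text{s.t. } Ax+w\le b, \tag{2}$$

with $\mathcal X=\prod_{i=1}^n\mathcal X_i$, although each reading reaches only some of them. In [1], every actuator keeps its own estimate of each multiplier and exchanges it with its neighbors. The main result, [1, Theorem III.3], states that the resulting flow converges to a primal-dual optimizer of (2) when a Linear Matrix Inequality (LMI) holds. Our aim is a simpler proof of that theorem.

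Convergence proofs for saddle flows usually begin with the distance to a saddle point, as in [2]. For projected flows they typically conclude with an invariance principle (see, e.g., [3]–[6], and [7] for a treatment through monotone mappings). Because the vector field is discontinuous, that principle needs preparation: the version in [3] requires existence and uniqueness of solutions and invariance of limit sets. One must then identify the largest invariant set on which the distance stops decreasing. The proof in [1], the only one we know for this algorithm, also relies on LaSalle's principle. It first treats one sensor with a unique multiplier, and then handles the general case by differentiating the squared distance to the multiplier set with Danskin's theorem.

The proof below works along one trajectory and needs none of these tools. We keep the weighted distance estimate of [1], but center it at a fixed multiplier and retain a slack term that [1] discards. The invariance argument is replaced by a one-line estimate for a Lagrangian-like function, which produces times at which all the optimality residuals are small together.

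Several ingredients have precedents. The slack term is the dual part of the saddle gap used in [4], [6]. Supplementing a weak Lyapunov function with an auxiliary one goes back to Matrosov [8]. For saddle flows, a squared-velocity term is added in [4], and primal-dual cross terms in [9], [10]. Our auxiliary estimate is a perturbed form of the classical energy identity for gradient flows. The last step, which recenters the distance at a cluster point, is the standard Fejér–Opial argument [11].

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_n$ for the all-ones vector, and $\mathrm{diag}\{\cdot\}$ for a block-diagonal matrix. The Laplacian $L$ of a weighted undirected graph is symmetric, is taken positive semidefinite, and satisfies $L\mathbf 1_n=0$. For $r>0$, the $r$-strong convexity of $f$ means that $(x-u)^\top(\nabla f(x)-\nabla f(u))\ge r\|x-u\|^2$ throughout its domain.

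For a closed convex set $\mathcal C$, let $\Pi_{\mathcal C}$ be the Euclidean projection onto it. The tangent cone $\mathcal T^z_{\mathcal C}$ at $z\in\mathcal C$ is the closed convex cone generated by $\mathcal C-z$. We need two standard inequalities.

**Lemma II.1.** *If $z,u\in\mathcal C$ and $v=\Pi_{\mathcal T_{\mathcal C}^z}(g)$, then*

$$(z-u)^\top v\le (z-u)^\top g, \tag{3a}$$

$$\|v\|^2\le g^\top v. \tag{3b}$$

*Proof:* The projection satisfies $(g-v)^\top(v'-v)\le0$ for all $v'\in\mathcal T_{\mathcal C}^z$. Take $v'=v+(u-z)$ for (3a) and $v'=0$ for (3b). ∎

As in [1], solutions are understood in the Carathéodory sense. A *trajectory* is a locally absolutely continuous curve in the state space, defined on $[0,\infty)$, that satisfies the dynamics almost everywhere. A continuously differentiable function of a trajectory is again locally absolutely continuous. Relations involving time derivatives are meant almost everywhere.

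## III. Distributed Saddle Flow with Feedback

This section states the algorithm and proves its convergence. The standing assumptions are those of [1].

**Assumption 1.** ***(Costs and constraints).*** *Each $\mathcal X_i$ is nonempty, convex, and compact. Each $f_i$ is continuously differentiable and $r$-strongly convex on $\mathcal X_i$. Problem (2) is feasible and satisfies the Slater condition.*

**Assumption 2.** ***(Information structure).*** *Sensor $k$ reports to a set $\mathcal A^{(k)}\subset\{1,\dots,n\}$ of $q^{(k)}\ge1$ actuators. Estimates of the $k$-th multiplier are exchanged over a connected undirected graph with Laplacian $L^{(k)}$.*

Under Assumption 1, problem (2) has a unique minimizer $x^\star$. Let $s:=b-Ax^\star-w\ge0$ be its slack. By the Karush–Kuhn–Tucker (KKT) theorem [12, Theorems 28.2 and 28.3], the set $\Lambda$ of optimal multipliers is nonempty and consists of the vectors $\nu\in\mathbb R^m_+$ such that

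$$s^\top\nu=0,\qquad (u-x^\star)^\top\big(\nabla f(x^\star)+A^\top\nu\big)\ge0\quad\forall\,u\in\mathcal X. \tag{4}$$

This is the only cited result used in the convergence proof.

### A. The algorithm and the LMI

Let $a^{(k)}$ be the $k$-th column of $A^\top$, with blocks $a^{(k)}_i\in\mathbb R^{N_i}$. Set $D^{(k)}:=\mathrm{diag}\{a_i^{(k)}\}_{i=1}^n\in\mathbb R^{N\times n}$, so that $D^{(k)}\mathbf 1_n=a^{(k)}$. Let $B^{(k)}$ be the $n\times n$ diagonal matrix with ones in the positions $\mathcal A^{(k)}$ and zeros elsewhere. With $x\in\mathcal X$ and estimates $\hat\lambda^{(k)}\in\mathbb R^n_+$, $k=1,\dots,m$, the algorithm of [1] is

$$\dot x=\Pi_{\mathcal T^x_{\mathcal X}}\big(-\nabla f(x)-p\big),\qquad p:=\sum_{k=1}^m D^{(k)}\hat\lambda^{(k)}, \tag{5a}$$

$$\dot{\hat\lambda}^{(k)}=B^{(k)}\,\Pi_{\mathcal T_{\mathbb R^n_+}^{\hat\lambda^{(k)}}}\Big((y^{(k)}-b^{(k)})\mathbf 1_n\Big)-L^{(k)}\hat\lambda^{(k)}. \tag{5b}$$

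Given $\gamma^{(k)}>0$ and $\xi^{(k)}\in\mathbb R^N$, define

$$M^{(k)}:=\frac12\Big(D^{(k)}-\frac{1}{q^{(k)}}a^{(k)}\mathbf 1_n^\top B^{(k)}+\xi^{(k)}\mathbf 1_n^\top\Big),$$

$$M:=\big[M^{(1)}\ \cdots\ M^{(m)}\big],\qquad Q:=\mathrm{diag}\Big\{\frac{1}{q^{(k)}}L^{(k)}+\gamma^{(k)}\mathbf 1_n\mathbf 1_n^\top\Big\}_{k=1}^m .$$

The LMI of [1, Theorem III.3] is

$$P:=\begin{bmatrix}-rI_N& M\\ M^\top&-Q\end{bmatrix}\prec0. \tag{6}$$

### B. Convergence analysis

The following is [1, Theorem III.3]. The case $m=1$ contains [1, Theorem III.1].

**Theorem III.1.** ***(Convergence to a primal-dual optimizer).*** *Let Assumptions 1 and 2 hold, and suppose that (6) holds for some $\gamma^{(k)}>0$ and $\xi^{(k)}\in\mathbb R^N$. Then for every trajectory of (5) there is $\lambda^\star\in\Lambda$ such that, as $t\to\infty$,*

$$x(t)\to x^\star,\qquad \hat\lambda^{(k)}(t)\to\lambda^{\star(k)}\mathbf 1_n,\quad k=1,\dots,m.$$

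*Proof:* Let $d:=x-x^\star$, so that $y-b=Ad-s$. Let $\mu^{(k)}\ge0$ be the average of the entries of $\hat\lambda^{(k)}$ over $\mathcal A^{(k)}$, and let $e^{(k)}$ be the component of $\hat\lambda^{(k)}$ orthogonal to $\mathbf 1_n$. Stack these into vectors $\mu$ and $e$. The matrix $D^{(k)}-a^{(k)}\mathbf 1_n^\top B^{(k)}/q^{(k)}$ annihilates $\mathbf 1_n$, and $\mathbf 1_n^\top e^{(k)}=0$. Hence $D^{(k)}\hat\lambda^{(k)}-a^{(k)}\mu^{(k)}=2M^{(k)}e^{(k)}$, and summing over $k$ gives

$$p-A^\top\mu=2Me. \tag{7}$$

*Step 1: The distance to each optimizer is nonincreasing.* For any $\nu\in\Lambda$, let

$$V_\nu:=\frac12\|d\|^2+\sum_{k=1}^m\frac{1}{2q^{(k)}}\big\|\hat\lambda^{(k)}-\nu^{(k)}\mathbf 1_n\big\|^2 .$$

Apply (3a) to (5a) with $u=x^\star$, and to the scalar projection in each entry $i\in\mathcal A^{(k)}$ of (5b) with $u=\nu^{(k)}$. The Laplacian terms contribute $-e^\top Qe$, because $L^{(k)}\mathbf 1_n=0$ and $\mathbf 1_n^\top e^{(k)}=0$. Thus

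$$\begin{aligned}
\dot V_\nu&\le-d^\top\big(\nabla f(x)+p\big)+(\mu-\nu)^\top(Ad-s)-e^\top Qe\\
&=-d^\top\big(\nabla f(x)+A^\top\nu\big)-2d^\top Me-e^\top Qe-s^\top\mu\\
&\le\begin{bmatrix}-d\\ e\end{bmatrix}^{\top}P\begin{bmatrix}-d\\ e\end{bmatrix}-s^\top\mu\;=:\;-E .
\end{aligned}\tag{8}$$

The equality uses (7) and $s^\top\nu=0$. The last inequality uses $d^\top(\nabla f(x)+A^\top\nu)\ge r\|d\|^2$, which follows from strong convexity and (4). Since $P\prec0$ and $s^\top\mu\ge0$, we have $E\ge0$, and $E\to0$ forces $d$, $e$, and $s^\top\mu$ to zero.

In particular, $V_\nu$ is nonincreasing and the trajectory is bounded. By (5b), $\|\dot p\|\le K$ for some constant $K$.

*Step 2: $E$ and $\dot x$ tend to zero along a common sequence of times.* Let $H:=f(x)+d^\top p$. By (3b),

$$\dot H=\big(\nabla f(x)+p\big)^\top\dot x+d^\top\dot p\le-\|\dot x\|^2+K\|d\|. \tag{9}$$

Fix $\nu\in\Lambda$. For each integer $j\ge1$, the function $jV_\nu+H$ is bounded along the trajectory, so its derivative cannot be less than $-1/j$ almost everywhere. We can therefore choose a time $t_j$ at which this derivative is at least $-1/j$ and at which (5), (8), and (9) hold. Then

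$$jE(t_j)+\|\dot x(t_j)\|^2\le K\|d(t_j)\|+1/j. \tag{10}$$

The right-hand side is bounded, so $E(t_j)\to0$ and hence $d(t_j)\to0$. The right-hand side therefore tends to zero, and so does $\dot x(t_j)$.

*Step 3: Recentering.* Since the trajectory is bounded and $e(t_j)\to0$, we may pass to a subsequence along which $\hat\lambda^{(k)}(t_j)\to\lambda^{\star(k)}\mathbf 1_n$ for all $k$, with $\lambda^\star\in\mathbb R_+^m$. Then $\mu(t_j)\to\lambda^\star$ and $p(t_j)\to A^\top\lambda^\star$. From $s^\top\mu(t_j)\to0$ we get $s^\top\lambda^\star=0$. For each $u\in\mathcal X$, (3a) gives

$$(u-x)^\top\big(\nabla f(x)+p\big)\ge(x-u)^\top\dot x\qquad\text{at }t=t_j,$$

and the limit of this is the inequality in (4) for $\lambda^\star$. Hence $\lambda^\star\in\Lambda$. By Step 1, the nonnegative function $V_{\lambda^\star}$ is nonincreasing. Since $V_{\lambda^\star}(t_j)\to0$, its infimum is zero, and so $V_{\lambda^\star}(t)\to0$ as $t\to\infty$. ∎

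**Remark III.2.** The dual update enters the proof only through the first line of (8) and the bound on $\dot p$. By Lemma II.1 with $\mathcal C=\mathbb R^n_+$ and $u=\nu^{(k)}\mathbf 1_n$, both remain true if the Laplacian is moved inside the projection:

$$\dot{\hat\lambda}^{(k)}=\Pi_{\mathcal T_{\mathbb R^n_+}^{\hat\lambda^{(k)}}}\Big((y^{(k)}-b^{(k)})B^{(k)}\mathbf 1_n-L^{(k)}\hat\lambda^{(k)}\Big). \tag{11}$$

Theorem III.1 therefore also holds with (11) in place of (5b).

## IV. Example with Two Actuators

A small example shows why the proof keeps the slack term and why it is useful to argue along a single trajectory. Take $n=N=2$, $m=1$, $\mathcal X=[0,1]^2$, $f(x)=\frac12\|x\|^2$, $y=x_1+x_2$, and $b=2$. Only the first actuator receives the measurement, and the two are joined by an edge of unit weight. Then $r=1$, $x^\star=0$, $s=2$, and $\Lambda=\{0\}$. With $\xi=0$ we have $M^\top M=L/4$. Thus $Q-M^\top M=\frac34L+\gamma\mathbf 1_2\mathbf 1_2^\top\succ0$, and (6) holds by a Schur complement.

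First, consider $x=0$ and $\hat\lambda=c\mathbf 1_2$ with $c>0$. Here $d=0$, $e=0$, and $\dot x=0$, yet $c\notin\Lambda$. So the observation used at the end of the proofs in [1], that a nonoptimal consensus value makes $\dot x$ nonzero, does not exclude these states. The slack term does, since $E=2c>0$.

Second, consider the initial state $x=0$, $\hat\lambda=(0,1)$. Near this state, (5b) makes $\dot{\hat\lambda}_1$ close to $-1$ when $\hat\lambda_1>0$ and close to $+1$ when $\hat\lambda_1=0$. For small times a solution would satisfy $\frac{d}{dt}\hat\lambda_1^2\le0$, and hence $\hat\lambda_1\equiv0$. This contradicts $\dot{\hat\lambda}_1$ being close to $+1$. No Carathéodory solution of (5) starts from this state, so the general existence statement in [1, Section II] needs qualification.

Theorem III.1, like the theorem it reproves, concerns the trajectories that exist, and its proof uses no existence or uniqueness result. With (11), the initial state above has the trajectory $x\equiv0$, $\hat\lambda(t)=(0,e^{-t})$.

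## V. Conclusions and Outlook

We have proved the main theorem of [1] under its original hypotheses, including convergence to a single point when the multipliers are not unique. Inequality (9) replaces the invariance principle and the analysis of invariant sets. Centering the distance at a fixed multiplier removes the projection onto the multiplier set, Danskin's theorem, and the separate single-sensor case. Since the argument never compares two trajectories, it may be useful for time-varying communication graphs, where the autonomous invariance principle does not apply.
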